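# Graph Trees with Attention Need Exponentially Many Splits to Reach Their Full Separation Power

Claude

*Autonomous unpublished manuscript*

## Abstract

The expressive power of Graph Trees with Attention (GTA), and of their successor TREE-G, has been measured by the pairs of graphs that some tree can separate. We show that collecting this power in one model is exponentially expensive. We construct a balanced classification task on connected, featureless $n$-vertex graphs of bounded degree. Any two graphs with different labels are separated by a GTA tree with $O(n)$ splits, and a Graph Neural Network (GNN) of constant width with $O(n)$ layers makes no errors. Yet every ensemble that evaluates at most $\ell$ splits per input has accuracy at most $1/2+\ell\,2^{-\Omega(n)}$. The bound is unconditional. It covers walks of any length, all masks proposed for the two models, and arbitrary rules in place of thresholds, provided that each attention-set is a subset of the set whose scores select it. For featureless graphs and any fixed positive bound on the walk length, we also give an upper bound, so that the cost of full separation power is $2^{\Theta(n)}$. The constants are large and the results are asymptotic.

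## 1 Introduction

Tree-based methods are attractive partly because a prediction takes few tests. Bechler-Speicher, Globerson and Gilad-Bachrach brought these methods to graphs with GTA [1], later developed into TREE-G [2]. A node of such a tree holds a set of vertices, called its attention-set, and scores the vertices by counting walks. It branches on an aggregate of the scores and divides its attention-set into two parts for later nodes to use.

The theory in [1] consists of invariance and two separations. Attention separates a pair of graphs that is inseparable without it [1, Lemma 3.2], and GTA separates a pair that message-passing GNNs cannot [1, Lemma 3.3]. In such statements the tree is chosen after the pair, whereas a classifier must handle all pairs at once. For GNNs the order matters little, since one small network attains the separation power of the whole class [6–8]. It is natural to hope for the same strengthening for graph trees. After all, an ordinary decision tree that reads adjacency entries never needs depth above $n^2$.

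We prove that this strengthening is false by an exponential margin. The obstacle is that attention-sets are nested, so a discarded vertex cannot return to the same chain of sets. Our graphs behave like combination locks. To advance through a lock, a chain must repeatedly discard one of several groups of vertices, and these choices spell a word. Nothing that the tree observes depends on the key or the label unless the entire word is correct.

Our contributions, all for graph-level tasks on featureless graphs, are as follows.

1. We construct a task that GTA can solve exactly, but on which any constant advantage over guessing requires $2^{\Omega(n)}$ splits on a single input (Lemma 3.1 and Theorem 3.2). Longer walks, the other proposed masks and richer nested split rules do not help.
2. We solve the same task with a constant-width GNN of linear depth (Lemma 3.3).
3. For each fixed positive bound on the walk length, we show that $2^{\Theta(n)}$ splits are necessary and sufficient for full separation power (Corollary 3.5).

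## 2 Related Work

**Trees with attention.** Attention-sets originate in Set-Trees [3]. GTA [1] combines them with walk counts and lists alternative masks in its appendix. TREE-G [2] uses four masks and keeps the nested generation of sets. The separation results in [1, 2] concern individual pairs of graphs. We know of no earlier superpolynomial lower bound on the number of splits that these models must evaluate on a task they can express.

**The cost of expressive power.** Message-passing GNNs have the separation power of the Weisfeiler–Leman test [4, 5]. Aamand et al. [6] simulate this test with high probability using polylogarithmically many parameters per layer. With exact real arithmetic and analytic non-polynomial activations, width one suffices [7, 8]. Loukas [9] bounds the communication that GNNs need to distinguish graphs. Chen, Chen and Bruna [10] separate GNNs from models built on precomputed walk features, using functions that those models cannot express. In our setting the walk features are chosen adaptively and the target is expressible.

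**Techniques.** Our edges are parity constraints in the style of Cai, Fürer and Immerman [11]. Gadgets that pass a distinction between vertices in only one direction appear in work of Grohe [12]. Combination locks as hard instances for adaptive experiments go back to Moore [13]. What we add is a gadget that forces nested attention to make an irreversible choice, and a wiring that hides the effect of that choice from walks of every length.

## 3 Combination Locks for Graph Trees

Section 3.1 defines the models, Section 3.2 constructs the graphs, and Section 3.3 states the results. The proofs are in the appendices.

### 3.1 Preliminaries

Graphs are simple, undirected and *featureless*: their only feature is the constant vector $\mathbf 1$. Let $A$ be the adjacency matrix and let $w_d$ be the diagonal of $A^d$, viewed as a vector. For $S\subseteq V$, let $P_S$ be the diagonal matrix with diagonal $1_S$. The *scores* of $S$ with walk length $d\ge0$ are

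$$P_SA^dP_S\mathbf 1,\quad P_SA^d\mathbf 1,\quad A^dP_S\mathbf 1,\quad (P_SAP_S)^d\mathbf 1,\quad w_d,\quad P_Sw_d. \tag{1}$$

The first is the main score of GTA. The next three are the alternatives in [1, Appendix A.4.1]. The last two come from the identity mask of [1] and the cycle mask of [2].

**Standard trees.** A split node has an *active set* $S$, which is $V$ or a set generated by a specified ancestor. It compares the sum, mean, minimum or maximum of a score $\phi$, taken over $S$ or over $V$, with a threshold $\theta$, and branches accordingly. It generates $\{i\in S:\phi(i)>\theta\}$ and the complement of this set in $S$. When the aggregate is the sum, the generated sets use $\theta/|S|$ in place of $\theta$. Empty aggregates follow any fixed convention. Standard trees include those of GTA and TREE-G.

**Nested trees.** The lower bound holds for a stronger model. The *profile* of a vertex $i$ relative to $S$ is the infinite list of values $(Mw_d)(i)$, indexed by all $d\ge0$ and all finite products $M$ of $A$ and $P_S$. Since $w_0=\mathbf 1$, it contains every score in (1).

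A node of a *nested tree* branches by an arbitrary function of the multiset of all vertex profiles relative to its active set $S$. It divides $S$ into two parts by an arbitrary rule that sees this multiset and the profile of the vertex being assigned. Every standard tree is a nested tree.

An *ensemble* outputs an arbitrary function of the leaves reached in its trees. It *separates* two graphs if its outputs on them differ. Its *cost* is the largest total number of split nodes visited by one input. Thus the cost is at most the sum of the tree depths.

### 3.2 The Construction

Fix $m\ge1$. For a *key* $\alpha\in\{\pm1\}^m$ and a *label* $y\in\{\pm1\}$, we define a graph $G_\alpha^y$, called a *lock*. We abbreviate $\pm1$ to $\pm$.

**Vertices.** There are three *states*, $\star$, $+$ and $-$. Let $\Omega=\{\pm1\}^{30}$ and $N=2^{30}$. The coordinates of $\Omega$ form six *factors*: for each state $s$, a single coordinate $e_s$ and a block

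$$(a_s,\ b_s,\ u_s,\ v_s,\ p_s,\ q_s,\ r_s^0,\ r_s^+,\ r_s^-).$$

The lock has *layers* $L_t=\{t\}\times\mathbb Z_{25}\times\Omega$ for $0\le t\le m+1$. Each layer consists of 25 *sheets* $\{t\}\times\{h\}\times\Omega$. There are also two vertices $z_1,z_2$ and a set $Z$ of $9N$ vertices.

**Ports.** Define the *level* $\lambda_s=(a_s+b_s)/2\in\{-1,0,1\}$. For $c=\pm1$, put

$$\psi_s^0=\begin{cases}u_sv_s&\text{if }\lambda_s=0,\\ r_s^0&\text{otherwise,}\end{cases}\qquad \psi_s^c=\begin{cases}p_sq_s&\text{if }\lambda_s=c,\\ r_s^c&\text{otherwise.}\end{cases}$$

A *port* is a function $\Omega\to\{\pm1\}$ attached to a layer. Each of $L_1,\dots,L_m$ has the following ports, for every state $s$:

- *inputs* $a_s,\ b_s$;
- *internal ports* $a_sb_s,\ u_s,\ v_s,\ \psi_s^0,\ p_s,\ q_s$;
- *outputs* $\psi_s^+,\ \psi_s^-,\ e_s$.

The layer $L_0$ has only the nine outputs. The layer $L_{m+1}$ has only the inputs and internal ports, with $q_s$ replaced by

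$$\tilde q_s=y_s\,u_sv_sp_s,\qquad\text{where } y_\star=y\ \text{ and }\ y_+=y_-=1.$$

**Links.** Let $\pi_0$ map outputs to states by $\pi_0(\psi_s^c)=c$ and $\pi_0(e_s)=\star$. For $1\le t\le m$, obtain $\pi_t$ from $\pi_0$ by exchanging the images of $\psi_\star^{\alpha_t}$ and $e_\star$. Under each $\pi_t$, every state has three preimages, and they lie in three different factors.

Link each output $o$ of $L_t$ to the inputs $a_{\pi_t(o)}$ and $b_{\pi_t(o)}$ of $L_{t+1}$. Inside each layer other than $L_0$, link $a_sb_s$ to $u_s$ and $v_s$, and link $\psi_s^0$ to $p_s$ and $q_s$ (or $\tilde q_s$). Write $\varphi\sim\chi$ for linked ports. The components of the link graph are copies of $K_{3,2}$ and $K_{1,2}$.

**Edges.** Give each port an offset $\omega$, in the same way for all locks:

- the nine outputs receive $1,\dots,9$;
- the twelve ports $u_s,v_s,p_s,q_s$ (or $\tilde q_s$) receive $1,\dots,12$;
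- each $b_s$ receives $9$, and each of $a_s,\ a_sb_s,\ \psi_s^0$ receives $0$.

For each link between a port $\varphi$ of $L_t$ and a port $\chi$ of $L_{t'}$, and each $h\in\mathbb Z_{25}$, join

$$(t,\,h+\omega(\varphi),\,x)\quad\text{to}\quad(t',\,h+\omega(\chi),\,x')\qquad\text{whenever }\varphi(x)=\chi(x'). \tag{2}$$

Make $Z$ a clique and join it to all of $L_{m+1}$. Join $z_1$ to the vertices of $L_0$ with $a_\star=1$, and $z_2$ to those with $a_\star e_\star=1$.

Between consecutive layers, the offset differences are $-9,\dots,8$, each occurring once. Inside a layer they are $\pm1,\dots,\pm12$. So no pair of sheets is used by two links, and the pairs that are used are the same in all locks.

Each port takes both values equally often. Hence the degree is $30N$ in $L_1,\dots,L_{m+1}$, between $9N$ and $9N+2$ in $L_0$, $25N/2$ at $z_1$ and $z_2$, and $34N-1$ in $Z$. Every lock is connected, has bounded degree, and has

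$$n=25N(m+2)+9N+2$$

vertices. The task is to predict $y$ on the $2^{m+1}$ locks.

### 3.3 Properties of the Locks

First, any two locks with different labels are easy to separate. The default parameters of [1], `max_depth` $=$ `max_attention` $=1$, suffice.

**Lemma 3.1.** *For every $\beta\in\{\pm1\}^m$, a GTA tree with $3m+5$ split nodes separates $G_\beta^-$ from every other lock. It uses only the first score in (1), with $d\le1$, and every non-root split node uses a set generated by its parent.*

An ensemble of $2^m$ such trees therefore solves the task. Our main result says that this exhaustive search is essentially unavoidable.

**Theorem 3.2.** *An ensemble of nested trees with cost at most $\ell$ on the locks separates $G_\alpha^+$ from $G_\alpha^-$ for at most $\ell$ keys $\alpha$. Its accuracy on a uniformly random lock is at most*

$$\frac12+\frac{\ell}{2^{m+1}}.$$

The idea is that a chain of attention-sets can make progress in a layer only by discarding a level of $\lambda_s$. Once level $c$ is gone, the port $\psi_s^c$ coincides on the remaining vertices with $r_s^c$, which the chain never detects. Each chain therefore follows a single word through the states. It stays in state $\star$ exactly as long as the word agrees with the key, but the three states look identical until the last layer.

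A GNN can return to vertices that it has set aside, so it can follow all words together.

**Lemma 3.3.** *A GNN with $4m+O(1)$ layers, sum aggregation, sum readout, constant width and constant-size ReLU update networks classifies all locks correctly.*

Finally, for a fixed bound on the walk length, no featureless task that standard trees can express is more than singly exponentially hard for them.

**Lemma 3.4.** *For all $n$ and $D$, there is a standard tree with walk lengths at most $D$ and depth $(12D+13)^n\operatorname{poly}(n,D)$ that separates every pair of featureless $n$-vertex graphs separable by a standard tree with walk lengths at most $D$. The same holds if all trees are restricted to any selection of the scores (1) that includes the first.*

**Corollary 3.5.** *Fix $D\ge1$ and such a selection of scores. The least cost of an ensemble of these trees that separates every pair of featureless $n$-vertex graphs separable by one of them is $2^{\Theta(n)}$.*

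## 4 Conclusion

Pairwise separation can overstate what a graph-tree ensemble of subexponential cost can do. The gap persists under every split rule that selects a subset of the active set from its walk profiles. Closing it requires something outside that model, such as restoring discarded vertices or supplying additional features.

The result has two limitations. The construction gives $m\approx n/(25\cdot2^{30})$, so it makes no prediction for graphs of benchmark size. Also, our bounds match only for fixed $D$. When $D$ grows polynomially with $n$, they leave a gap between $2^{\Omega(n)}$ and $2^{O(n\log n)}$.

## A Appendix A: Walks in a Lock

Give $\Omega$ the uniform distribution and write $\langle f,g\rangle=\mathbb E[fg]$.

**The ports of a layer have mean zero and are pairwise orthogonal.** Indeed, ports in different factors are independent. Within a block, $a,b,ab$ are distinct nonconstant monomials. Once $(a,b)$ is fixed, the other ports are, up to sign, distinct nonconstant monomials in the remaining coordinates.

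Call $g\in\mathbb R^V$ *flat* if it is constant on $Z$ and $g(t,h,x)=g_t(x)$ does not depend on $h$. A set is flat if its indicator is. For a port $\chi$ of $L_t$, write $\langle g,\chi\rangle$ for $\langle g_t,\chi\rangle$. Let $W$ be the space of flat $g$ such that $g_0$ depends only on $(a_\star,e_\star)$ and $g_t$ is constant for every $t\ge1$.

The indicator of the condition in (2) is $\frac12+\frac12\varphi(x)\chi(x')$. Accordingly, write $A=B+C$. The matrix $B$ has entry $\frac12$ between any two vertices whose sheets are paired in (2), entry $1$ on edges touching $Z\cup\{z_1,z_2\}$, and entry $0$ elsewhere. It is the same for all locks, and it maps flat vectors into $W$.

Let $\Lambda$ be the adjacency matrix of the link graph. Let $\varphi^{[h]}\in\mathbb R^V$ equal $\varphi$ on sheet $h+\omega(\varphi)$ of its layer and vanish elsewhere. Then

$$C=\frac12\sum_{h}\sum_{\varphi,\chi}\Lambda_{\varphi\chi}\,\varphi^{[h]}(\chi^{[h]})^{\mathsf T}.$$

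Reading each port as a flat vector supported on its layer, we obtain, for flat $g$,

$$Ag=Bg+\frac N2\sum_\varphi\Big(\sum_{\chi\sim\varphi}\langle g,\chi\rangle\Big)\varphi. \tag{3}$$

In particular, let $K\subseteq L_t$ be flat with density $\mu=|K|/|L_t|$. On $L_{t+1}$,

$$A1_K=9N\mu+N\sum_{\text{outputs }o}\langle1_K,o\rangle\,\lambda_{\pi_t(o)}. \tag{4}$$

On $L_t$ itself, for $t\ge1$,

$$\begin{aligned}A1_K=12N\mu+\frac N2\sum_s\Big[&\langle1_K,a_sb_s\rangle(u_s+v_s)+\langle1_K,u_s+v_s\rangle\,a_sb_s\\ &+\langle1_K,\psi_s^0\rangle(p_s+q_s)+\langle1_K,p_s+q_s\rangle\,\psi_s^0\Big],\end{aligned} \tag{5}$$

with $\tilde q_s$ in place of $q_s$ when $t=m+1$.

**Lemma A.1.** *For every $d$, the vector $w_d$ lies in $W$ and is the same for all locks.*

*Proof.* The case $d=0$ is clear, so let $d\ge1$. Restricted to a sheet, a row of $B$ is constant, except that on $L_0$ it may be $(1+a_\star)/2$ or $(1+a_\star e_\star)/2$. In each case it is orthogonal to every port of that layer. Hence $BC=0$, and $CB=0$ by symmetry. Therefore $A^d=B^d+C^d$.

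The matrix $B$ is invariant under simultaneous rotation of all sheet indices and under permutations of $Z$. It is also invariant under permutations within a sheet, provided that on $L_0$ they preserve $(a_\star,e_\star)$. So the diagonal of $B^d$ lies in $W$.

The vectors $\varphi^{[h]}$ are pairwise orthogonal with squared Euclidean norm $N$, which gives

$$C^d=2^{-d}N^{d-1}\sum_h\sum_{\varphi,\chi}(\Lambda^d)_{\varphi\chi}\,\varphi^{[h]}(\chi^{[h]})^{\mathsf T}.$$

Distinct ports in the same layer and the same link component have distinct offsets. Thus only terms with $\varphi=\chi$ contribute to the diagonal. Since $\varphi^2=1$, the diagonal on $L_t$ is the constant $2^{-d}N^{d-1}\sum_\varphi(\Lambda^d)_{\varphi\varphi}$, where $\varphi$ ranges over the ports of $L_t$. Each summand depends only on which side of $K_{3,2}$ or $K_{1,2}$ contains $\varphi$, and this is the same in all locks. Outside the layers, the diagonal of $C^d$ is zero. ∎

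**The states of a word.** For a lock and a word $\beta\in\{-1,0,1\}^m$, set $s_1=\star$. If $s_t$ is defined, $t\le m$ and $\beta_t\ne0$, set $s_{t+1}=\pi_t(\psi_{s_t}^{\beta_t})$. After a zero letter, all further states are undefined. By the definition of $\pi_t$,

$$s_{m+1}=\star\quad\Longleftrightarrow\quad\beta=\alpha. \tag{6}$$

## B Appendix B: Proofs

### B.1 Proof of Lemma 3.1

A *cut at $\theta$* replaces $S$ by those of its vertices that have at least $\theta$ neighbors in $S$. For integer $\theta$, a GTA node performs this cut using $d=1$, the maximum aggregate and threshold $\theta-1$. All cuts below leave a nonempty set, so every lock follows the same branch through them. Their thresholds depend only on $\beta$.

Put $\beta_{m+1}=1$. We establish the following invariant for $t=0,\dots,m$, on every lock.

> The set $S$ consists of a flat set $K\subseteq L_t$, all later layers, $Z$, and, if $t=0$, the vertices $z_1,z_2$. The density $\mu>0$ of $K$ depends only on $\beta$ and $t$. Exactly one output $o$ has $\langle1_K,o\rangle\ne0$. This correlation has sign $\beta_{t+1}$, and $\pi_t(o)=s_{t+1}$.

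Start from $V$. If $\beta_1=1$, cut at $9N+2$, which gives $K=\{a_\star=e_\star=1\}$. Otherwise cut at $9N+1$, which removes only $\{a_\star=-1,\ e_\star=1\}$ from $L_0$. In both cases $\langle1_K,e_\star\rangle=\beta_1/4$ and all other outputs have correlation zero. This is the invariant for $t=0$.

Given the invariant for $t$, write $c=\beta_{t+1}$ and omit the subscript $s_{t+1}$. We make three cuts.

**First cut, at $21N+9N\mu$.** Vertices of $L_t$, and $z_1,z_2$, have at most $21N$ neighbors in $S$ and are removed. By (4), the number of neighbors on $L_{t+1}$ is $21N+9N\mu+N\langle1_K,o\rangle\lambda$. So the part that remains is

$$K_1=\{\lambda\in\{0,c\}\}.$$

Vertices in later layers and in $Z$ have at least $30N$ neighbors and remain.

**Second cut, at $73N/4$.** The set $K_1$ has density $3/4$. Its only nonzero correlation with an internal port is $\langle1_{K_1},ab\rangle=-1/4$. By (5), and counting $9N$ neighbors in the next layer or in $Z$, a vertex of $K_1$ has $18N-\frac N8(u+v)$ neighbors in $S$. What remains is

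$$K_2=K_1\cap\{u=v=-1\}.$$

**Third cut.** The set $K_2$ has density $3/16$. Its correlations with $ab,u,v,\psi^0$ are $-\frac1{16},-\frac3{16},-\frac3{16},\frac18$, and its other internal correlations vanish. By (5), a vertex of $K_2$ has

$$\frac N{16}\,(181-3ab+p+q) \tag{7}$$

neighbors in $S$. On level $0$ this is at least $182N/16$. On level $c$ it is $(178+p+q)N/16$.

Suppose $t<m$. Cut at $180N/16$ if $\beta_{t+2}=1$, and at $178N/16$ otherwise. The remaining set $K_3$ contains the whole level-$0$ part of $K_2$. On level $c$ it contains the part with $p=q=1$ in the first case, and the part with $p+q\ge0$ in the second. Therefore $\langle1_{K_3},\psi^c\rangle=\beta_{t+2}/64$. The port $\psi^{-c}$ equals $r^{-c}$ on $K_3$ and has correlation zero, as do the outputs in other factors.

The second and third cuts do not affect later layers, whose vertices have at least $21N$ neighbors in $S$. They do not affect $Z$ either: even when $t=m$, its vertices have $111N/4-1$ neighbors before the second cut and $219N/16-1$ before the third. This proves the invariant for $t+1$ when $t<m$.

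When $t=m$, formula (7) holds with $\tilde q$, which equals $y_{s_{m+1}}p$ on $K_2$. Cut at $180N/16$. A vertex of level $c$ remains if and only if $y_{s_{m+1}}=1$. So the final set has size $9N+25N/8$ if $y_{s_{m+1}}=-1$, and is larger otherwise. By (6), the first case occurs only for $G_\beta^-$. One node with $d=0$ and the sum aggregate tests this size. The total number of split nodes is $1+3(m+1)+1=3m+5$. ∎

### B.2 Proof of Theorem 3.2

We describe what a chain following a word $\beta$ can see. We then show that every chain follows some word, and that what it sees is the same in all locks other than $G_\beta^-$.

**Views.** Fix a lock and $\beta\in\{-1,0,1\}^m$. The table assigns to each layer a *view* (a list of functions on $\Omega$), a set of *active* ports, and a *forbidden* subset of $\Omega$. In the three middle rows, $s_t$ is assumed to be defined and is omitted as a subscript. In the second row, $o',o''$ are the two outputs other than $\psi^c$ that $\pi_t$ maps to $s_{t+1}$, in either order.

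| Layer | View | Active ports | Forbidden set |
|---|---|---|---|
| $t=0$ | $a_\star,e_\star,e_+,e_-$ | $e_\star,e_+,e_-$ | empty |
| $1\le t\le m$, $\beta_t=c\ne0$ | $a,b,u,v,p,q,r^0,r^c,o',o''$ | $a,b,ab,u,v,\psi^0,p,q,\psi^c,o',o''$ | $\lambda=-c$ |
| $1\le t\le m$, $\beta_t=0$ | $a,b,u,v$ | $a,b,ab,u,v$ | $\lambda=0$ |
| $t=m+1$ | $a,b,u,v,p,r^0$ | $a,b,ab,u,v,\psi^0,p,\tilde q$ | empty |
| $t\ge1$, $s_t$ undefined | empty | none | empty |

We use three facts.

**(F1)** *The entries of each view are independent uniform signs. The active ports and the forbidden set are determined by the view.* In the second row, independence holds because $\psi^c,o',o''$ lie in different factors. The rest is immediate.

**(F2)** *Active ports are linked only to active ports.* The inputs of state $s_t$ are linked to the three outputs that $\pi_{t-1}$ maps to $s_t$, and these are exactly the active outputs of $L_{t-1}$. Each internal link component is entirely active or entirely inactive.

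**(F3)** *A function of the view that vanishes on the forbidden set is orthogonal to every inactive port of the layer.* Off the forbidden set, $\psi^{-c}$ in the second row equals $r^{-c}$, and $\psi^0$ in the third row equals $r^0$. These coordinates are independent of the respective views. Every other inactive port has conditional mean zero given the view. For a port that shares a factor with $o'$ or $o''$, this holds because two orthogonal mean-zero signs are independent. In the remaining cases it follows directly from the definitions of the ports.

Let $U_\beta$ be the space of flat vectors $g$ such that each $g_t$ is a sum of a constant, a linear combination of active ports, and a function of the view that vanishes on the forbidden set. By (F1), each $g_t$ is a function of the view. By (F3) and the orthogonality of ports, $g$ is orthogonal to all inactive ports. Also $W\subseteq U_\beta$. Thus (3) and (F2) give

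$$AU_\beta\subseteq U_\beta.$$

For $0\le k\le m+1$, call a flat set $S$ a *$(\beta,k)$-set* if

- for $t\le k$, its indicator on $L_t$ is a function of the view that vanishes on the forbidden set;
- for $t>k$, its indicator is constant on $L_t$.

This property depends only on the letters $\beta_t$ with $t\le k$. For every such set, $P_SU_\beta\subseteq U_\beta$.

A *chain* is a sequence $V=S_0\supseteq S_1\supseteq\dots\supseteq S_j$ in which each set is selected from its predecessor by a function of the profile relative to that predecessor. The active set of any node in a nested tree is the end of a chain.

**Lemma B.1.** *For every chain in a lock, there are a word $\beta$ and indices $k_0\le\dots\le k_j$ such that each $S_i$ is a $(\beta,k_i)$-set.*

*Proof.* The set $V$ is a $(\beta,0)$-set for every $\beta$. Suppose the claim holds for a chain ending in a $(\beta,k)$-set $S$, and let $S'$ be the next set.

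Let $U_{\beta,k}$ consist of those $g\in U_\beta$ for which $g_t$ is constant for $t>k+1$, and $g_{k+1}$ is an affine function of $\lambda_{s_{k+1}}$. If $s_{k+1}$ is undefined, we require $g_{k+1}$ to be constant. For $k=m+1$ we put $U_{\beta,k}=U_\beta$. This space contains $W$ and is invariant under $P_S$.

It is also invariant under $A$. A vector $g\in U_{\beta,k}$ is orthogonal to the internal ports and outputs of $L_{k+1}$, and to all ports of later layers. So among the ports of layers after $L_k$, only the active inputs of $L_{k+1}$ can have nonzero coefficients in (3). These two inputs have the same neighbors in the link graph. Their coefficients are therefore equal, and together they contribute a multiple of $\lambda_{s_{k+1}}$.

By Lemma A.1, every vector $Mw_d$ in the definition of a profile now lies in $U_{\beta,k}$. Consequently $S'$ is flat. For $t\le k$ its indicator is a function of the view, and it vanishes on the forbidden set because $S'\subseteq S$. For $t>k+1$ its indicator is constant.

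If $k=m+1$, or if the indicator is also constant on $L_{k+1}$, then $S'$ is a $(\beta,k)$-set. Otherwise $s_{k+1}$ is defined and $S'\cap L_{k+1}$ is a proper union of levels of $\lambda_{s_{k+1}}$. If $k=m$, this makes $S'$ a $(\beta,m+1)$-set. If $k<m$, choose $c\in\{-1,0,1\}$ such that level $-c$ is missing, and reset $\beta_{k+1}$ to $c$. Then $S'$ is a $(\beta,k+1)$-set. The change affects neither $s_{k+1}$ nor the claims about earlier sets, whose indices are at most $k$. ∎

**Lemma B.2.** *Let $\beta\in\{-1,0,1\}^m$, and let $G,H$ be locks, neither of which has both key $\beta$ and label $-1$. There is a permutation $\tau$ of $V$ with the following property. For every $k$, every $(\beta,k)$-set $S$ of $H$ and every vertex $i$, the profile of $i$ in $G$ relative to $\tau^{-1}(S)$ equals the profile of $\tau(i)$ in $H$ relative to $S$.*

*Proof.* Which row of the table applies to a layer depends only on $\beta$. By (F1), there is a permutation $\tau_t$ of $\Omega$ such that the view of $x$ in $G$ equals the view of $\tau_t(x)$ in $H$. Take $\tau_0$ to be the identity. Let $\tau$ act as $\tau_t$ on every sheet of $L_t$ and fix all other vertices. Then $\tau$ preserves $B$ and fixes every vector in $W$.

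By (6) and the hypothesis, either $s_{m+1}$ is undefined in both locks, or $y_{s_{m+1}}=1$ in both. So the active ports and forbidden sets are given by the same functions of the view in both locks. Composition with $\tau$ therefore carries each active port of $H$ to the port of $G$ in the same position in the table. This correspondence preserves links, as the description in (F2) shows. It also follows that $g\circ\tau\in U_\beta^G$ for every $g\in U_\beta^H$.

For such $g$, only active ports contribute to (3), and $\tau$ preserves inner products. Hence

$$A_G(g\circ\tau)=(A_Hg)\circ\tau,\qquad P_{\tau^{-1}(S)}(g\circ\tau)=(P_Sg)\circ\tau.$$

The space $U_\beta^H$ is invariant under $A_H$ and $P_S$. By Lemma A.1, it contains each $w_d$, which is common to both locks and satisfies $w_d\circ\tau=w_d$. Induction on the length of the product $M$ now gives the equality of profiles. ∎

**Completing the proof.** Run the ensemble on any lock $H$ with label $+1$. It visits at most $\ell$ split nodes. For each visited node $\xi$, apply Lemma B.1 to the chain that produces its active set, and call the resulting word $\beta(\xi)$. Call a lock *exceptional* if its label is $-1$ and its key is one of these words. There are at most $\ell$ exceptional locks.

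Let $G$ be any other lock. Fix a visited node $\xi$ with chain $S_0,\dots,S_j$ in $H$, and take $\tau$ from Lemma B.2 for $\beta(\xi)$. The rules that produce this chain produce $\tau^{-1}(S_0),\dots,\tau^{-1}(S_j)$ in $G$. Indeed, at each step corresponding vertices have equal profiles, and so the multisets of profiles are equal as well. In particular, $\xi$ sees the same multiset on $G$ as on $H$ and takes the same branch.

This holds at every node visited by $H$, so $G$ reaches the same leaves as $H$. The ensemble is therefore constant on the non-exceptional locks. These include all $2^m$ locks with label $+1$ and at least $2^m-\ell$ locks with label $-1$. So at most $\ell$ of the pairs $G_\alpha^\pm$ are separated, and the ensemble errs on at least $2^m-\ell$ locks. ∎

### B.3 Proof of Lemma 3.3

For integers $x$ and $\theta$, the indicator of $x\ge\theta$ is $\operatorname{ReLU}(x-\theta+1)-\operatorname{ReLU}(x-\theta)$. So one GNN layer can count marked neighbors, compare the count with a constant, and combine the result with a constant number of stored values.

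The GNN first computes degrees. This identifies $Z$ and the set $\{a_\star=e_\star=1\}\subseteq L_0$, which we mark. In $m+3$ further rounds it computes the distance of each vertex from $Z$, using one bit and one counter. This distance is $m+2-t$ on $L_t$ and $m+3$ at $z_1,z_2$, so every vertex now knows its layer.

Put $R_1=\{\star\}$ and $R_{t+1}=\{\pi_t(\psi_s^c):s\in R_t,\ c=\pm1\}$. For every key, $\star\in R_t$ and $|R_t|=\min(t,3)$.

For $t=1,\dots,m+1$, perform the following step three times: replace the marked set by the vertices of $L_t$ with the most marked neighbors. We claim that this produces, in order,

$$\begin{aligned}K_1&=\{a_s=b_s=1\ \text{ for all }s\in R_t\},\\ K_2&=\{u_s=v_s=1\ \text{ for all }s\in R_t\},\\ K_3&=\{a_sb_s=p_s=q_s=1\ \text{ for all }s\in R_t\},\end{aligned}$$

with $\tilde q_s$ in the last layer. Below, $\mu$ is the density of the current marked set.

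Inductively, the marked set in $L_{t-1}$ has nonnegative correlations with all outputs, and $\pi_{t-1}$ maps the outputs with positive correlation onto $R_t$. This holds for $t=1$. By (4), the first step gives $K_1$. By (5), the counts in the next two steps are

$$12N\mu+\frac{N\mu}2\sum_{s\in R_t}(u_s+v_s)\qquad\text{and}\qquad 12N\mu+N\mu\sum_{s\in R_t}\Big(a_sb_s+\frac{p_s+q_s}4\Big).$$

They are maximized exactly on $K_2$ and $K_3$, respectively. For $t\le m$, the set $K_3$ has correlation $\mu/2$ with $\psi_s^\pm$ for $s\in R_t$, and correlation zero with all other outputs. This completes the induction.

All densities and maximum counts depend only on the sizes of the sets $R_t$. They are thus the same for all locks, and each step is a comparison with a fixed integer.

In the last layer, $K_3=\{a_sb_s=p_s=1,\ u_sv_s=y_s\text{ for all }s\in R_{m+1}\}$. So $K_2\cap K_3$ is nonempty exactly when $y=1$. The GNN stores membership in $K_2$ and tests the intersection with its sum readout. ∎

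### B.4 Proofs of Lemma 3.4 and Corollary 3.5

There are $J\le6(D+1)$ choices of score. An *address* is a sequence of triples $(\phi_j,\sigma_j,n_j)$, where $\phi_j$ is such a choice, $\sigma_j$ is a side (upper or lower), and $n>n_1>n_2>\dots\ge0$. The number of addresses is

$$\sum_k\binom nk(2J)^k=(2J+1)^n\le(12D+13)^n.$$

An address is *valid* in a graph if, starting from $V$, its $j$th step can be realized by thresholding $\phi_j$ and keeping exactly $n_j$ vertices on side $\sigma_j$. A valid address determines a unique set.

Our tree explores all valid addresses of its input, pointing to ancestors at any distance. At each set $S$, it records for every score $\phi$ the multiset of values of $\phi$ on $S$ and all permitted aggregates of $\phi$. This takes $\operatorname{poly}(n,D)$ nodes, for the following reasons.

- One node generates $\{i\in S:\phi(i)>\theta\}$, and $O(\log n)$ sum nodes with $d=0$ determine its size. Scores are integers in $[0,n^D]$, so binary searches over $\theta$ recover the multiset.
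- Each aggregate over a nonempty set is a fraction with numerator at most $n^{D+1}$ and denominator at most $n$. Binary search recovers it too.

The records determine which one-step extensions are valid and which thresholds realize them, so the exploration can continue. Give all leaves distinct outputs. The depth is as claimed.

Suppose two graphs reach the same leaf. They then have the same valid addresses and the same records. Consider any standard tree with the permitted scores. If the active set at one of its nodes has a common address in both graphs, the aggregates agree and the node takes the same branch. Each set it generates has the same size in both graphs, so it either equals the active set in both or has a common extended address. By induction, this tree does not separate the two graphs. This proves Lemma 3.4 and the upper bound in Corollary 3.5.

For the lower bound, let $n$ be large and take the largest $m$ for which the locks have at most $n$ vertices. Then $m=\Omega(n)$. Pad all locks to order $n$ with isolated vertices. The proofs of Lemma 3.1 and Theorem 3.2 still apply: the new vertices have zero rows in $B$ and $C$, are fixed by $\tau$, and are removed by the initial cut in Section B.1. By Lemma 3.1, an ensemble with full separation power separates all $2^m$ pairs $G_\alpha^\pm$. By Theorem 3.2, its cost is at least $2^m=2^{\Omega(n)}$. ∎
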